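# On the Decode-and-Forward Rate of the Diamond Relay Channel with Conferencing Links: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the half-duplex discrete memoryless diamond relay channel with finite alphabets and one round of conferencing between the relays. We give a short, self-contained proof of the decode-and-forward (DF) theorem of Huang, Jiang, and Cui. The sequences of both hops are binned once, and one large bin, found by the pigeonhole principle, supplies the messages. Conferencing is done by rejection sampling. The proof needs no mutual covering lemma, Markov lemma, multiple access coding theorem, rate splitting, or Fourier–Motzkin elimination. It gives vanishing maximal error probability, and it also allows the relay inputs to be correlated given their common auxiliary variable.

## I. Introduction

In the diamond relay channel, a source reaches two relays over a broadcast channel (BC), and the relays reach the destination over a multiple access channel (MAC). Huang, Jiang, and Cui [1] studied the half-duplex case in which the relays also share rate-limited conferencing links. Their leading result is the DF rate for discrete memoryless channels [1, Theorem 3.2], which shows that finite conferencing rates suffice to meet their cut-set bound. That theorem is the subject of this paper. We do not revisit their Gaussian evaluations or their other relaying schemes.

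The proof in [1] combines three codes: a Marton code with a common message [2], a Wyner–Ziv code on each conferencing link [3], and a code for the MAC with a common message [4]. Written out in full, it needs the mutual covering, covering, packing, and Markov lemmas [5], followed by an elimination of auxiliary rates.

Shorter proofs of these components are now available. Yassaee, Aref, and Gohari [6] replaced covering by a theorem on the near independence of bin indices, and Muramatsu [7] developed a related construction. Li and Anantharam [8] replaced covering and packing by the Poisson matching lemma and its generalization, which Liu and Li [9] extended to multi-hop networks. With any of these tools, a hop-by-hop proof must find a compatible pair of codewords for almost every triple of independent messages.

The diamond channel has only one message, so this is unnecessary. It is enough to *count* the codeword triples that get through. The results of this paper are as follows.

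1) For finite alphabets, we prove [1, Theorem 3.2] in full, including the boundary cases of the conferencing constraints. The tools are the weak law of large numbers, the union bound, Markov's inequality, and the pigeonhole principle.
2) The same proof gives a rate formula without auxiliary rates, in which the relay inputs need not be conditionally independent.

Several ingredients are borrowed. Random binning for the Slepian–Wolf problem [10] is due to Cover [11], and the nested bins are those of [6]. That a bin of a source code can serve as a channel code is classical, and Csiszár and Körner [12] derived the MAC coding theorem from source coding. Indexing messages by compatible pairs of relay codewords appears in work on diamond networks with a noiseless first hop [13], [14]. Letting the source choose the relay codewords is the idea of distributed decode–forward [15]. Our conferencing step is a one-message version of the sampling protocol of Braverman and Rao [16]. Our contribution is to bin both hops together, so that counting replaces mutual covering, and to give the bin rates in closed form.

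Section II fixes the model. Section III proves the theorem from two lemmas, whose proofs are in the appendices. Section IV compares the argument with existing ones, and Section V concludes.

Logarithms are to base 2, $[1:N]=\{1,\dots,N\}$, and $\overline\lambda=1-\lambda$. The index $i$ ranges over $\{1,2\}$, and $3-i$ denotes the other relay.

## II. Assumptions and System Model

All alphabets are finite. The first hop is a memoryless BC $p(y_1,y_2|x)$, and the second hop is a memoryless MAC $p(y|x_1,x_2)$. The link from relay $i$ to relay $3-i$ has rate $C_{i,3-i}\ge 0$.

A code of length $n$ with message set $\mathcal M$ operates in three steps.

1) The source maps the message to $k\le n$ inputs of the BC.
2) Each relay $i$ maps its $k$ outputs to an index in $[1:\lfloor 2^{nC_{i,3-i}}\rfloor]$ and sends the index to the other relay.
3) Each relay maps its outputs and the received index to $n-k$ inputs of the MAC. The destination estimates the message from the MAC outputs.

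As in [1], we analyze one block. Conferencing causes a delay of one block, which costs a factor $B/(B+1)$ in rate over $B$ blocks.

A rate $R$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code has $|\mathcal M|\ge 2^{n(R-\epsilon)}$ and error probability at most $\epsilon$ for every message. The set of achievable rates is therefore closed.

## III. DF Achievable Rate

### A. The Rate Expression

Fix $\lambda\in(0,1)$, a function $X=x(U_0,U_1,U_2)$, and a distribution

$$p(u_0,u_1,u_2)\,p(y_1,y_2|x)\,p(\hat y_1|y_1)\,p(\hat y_2|y_2)\;\cdot\;p(u,x_1,x_2)\,p(y|x_1,x_2). \tag{1}$$

The second-hop variables $(U,X_1,X_2,Y)$ are thus independent of the first-hop variables. We call this choice *admissible* if

$$C_{i,3-i}\ \ge\ \lambda I(\hat Y_i;Y_i)-\lambda I(\hat Y_i;Y_{3-i})=\lambda I(\hat Y_i;Y_i|Y_{3-i}),\qquad i=1,2. \tag{2}$$

Put $Z_i=(Y_i,\hat Y_{3-i})$ and

$$\begin{aligned}
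a_i&=\lambda I(U_0,U_i;Z_i), & m_i&=\overline\lambda I(X_i;Y|U,X_{3-i}),\\
b_i&=\lambda I(U_i;Z_i|U_0), & m_{12}&=\overline\lambda I(X_1,X_2;Y|U),\\
c&=\lambda I(U_1;U_2|U_0)+\overline\lambda I(X_1;X_2|U),\quad & m&=\overline\lambda I(U,X_1,X_2;Y).
\end{aligned} \tag{3}$$

The rate $R_{\rm DF}$ of [1, Theorem 3.2] is the supremum of $R=R_0+R_1+R_2$ over admissible choices with $I(X_1;X_2|U)=0$ and over $R_0,R_1,R_2\ge0$ satisfying, for $i=1,2$,

$$R_0+R_i\le a_i,\qquad R\le b_i+a_{3-i}-c,\qquad R_0+R\le a_1+a_2-c, \tag{4}$$

$$R_i\le m_i,\qquad R_1+R_2\le m_{12},\qquad R\le m. \tag{5}$$

Here (4) is the BC region and (5) is the MAC region of [1].

*Remark 3.1:* In [1, eq. (6)] the auxiliary distribution is printed as $p(u_0)p(u_1|u_0)p(u_2|u_0)$, although the region contains the term $I(U_1;U_2|U_0)$. We allow any $p(u_0,u_1,u_2)$, which covers both readings.

### B. The Coding Scheme

**Main idea:** The source draws a random triple $S=(S_0,S_1,S_2)$, where $(S_0,S_i)$ contains all that relay $i$ must learn, including the sequence it will transmit. Suppose that every node is told three bin indices of $S$. Each decoding step is then a Slepian–Wolf problem. If we use only triples from one fixed bin, the indices are constants and need not be told to anyone. Some bin contains many reliable triples, and these are the messages.

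Let $k=\lfloor\lambda n\rfloor$. Bold letters denote $k$ i.i.d. copies of the first-hop variables in (1) and, independently, $n-k$ i.i.d. copies of the second-hop variables. Define

$$S_0=(\mathbf U_0,\mathbf U),\qquad S_i=(\mathbf U_i,\mathbf X_i),\qquad S=(S_0,S_1,S_2).$$

For collections $A,B$ of these sequences, let $h(A|B)=\lim_n H(A|B)/n$. This is $\lambda$ times the single-letter conditional entropy of the first-hop parts plus $\overline\lambda$ times that of the second-hop parts. By the weak law of large numbers,

$$-\tfrac1n\log p(A|B)\to h(A|B)\quad\text{in probability.} \tag{6}$$

Since the two hops are independent in (1), the quantities in (3) are

$$\begin{aligned}
a_i&=h(S_0,S_i)-h(S_0,S_i|\mathbf Z_i), & m_i&=h(S_i|S_0,S_{3-i})-h(S_i|S_0,S_{3-i},\mathbf Y),\\
b_i&=h(S_i|S_0)-h(S_i|S_0,\mathbf Z_i), & m_{12}&=h(S_1,S_2|S_0)-h(S_1,S_2|S_0,\mathbf Y),\\
c&=h(S_i|S_0)-h(S_i|S_0,S_{3-i}),\quad & m&=h(S)-h(S|\mathbf Y).
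\end{aligned} \tag{7}$$

The first lemma delivers $\hat{\mathbf Y}_i$ to the other relay.

*Lemma 3.1 (cf. [16]):* Suppose that (2) is strict for $i$. Using randomness shared by the relays, relay $i$ can map each $\mathbf y_i$ to a sequence $\hat{\mathbf Y}_i$ with distribution exactly $p(\hat{\mathbf y}_i|\mathbf y_i)$ and to a conferencing index, such that relay $3-i$ recovers $\hat{\mathbf Y}_i$ from the index and $\mathbf Y_{3-i}$ with probability tending to one.

*Proof:* See Appendix A. ■

The second lemma turns Slepian–Wolf conditions into a deterministic code for the whole network.

*Lemma 3.2:* Suppose that, for each $i$, either (2) is strict or $\hat Y_i$ is constant. If $r_0,r_1,r_2\ge0$ satisfy, for $i=1,2$,

$$\begin{aligned}
r_0+r_i&\ge h(S_0,S_i|\mathbf Z_i),\\
r_i&\ge h(S_i|S_0,\mathbf Z_i),\\
r_i&\ge h(S_i|S_0,S_{3-i},\mathbf Y),\\
r_1+r_2&\ge h(S_1,S_2|S_0,\mathbf Y),\\
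r_0+r_1+r_2&\ge h(S|\mathbf Y),
\end{aligned} \tag{8}$$

then the rate $h(S)-r_0-r_1-r_2$ is achievable.

*Proof:* See Appendix B. ■

### C. Achievability

*Theorem 3.1:* For the finite-alphabet channel of Section II and any admissible choice, every rate

$$R\le\min_{i=1,2}\ \min\left\{\,b_i+a_{3-i}-c,\ \ m_i+a_{3-i},\ \ \frac{m_{12}+a_1+a_2-c}{2},\ \ m\,\right\} \tag{9}$$

is achievable. In particular, $R_{\rm DF}$ is achievable.

*Proof:* We first note that (4) and (5) imply (9). The first and last bounds in (9) already appear there. The second is the sum of $R_i\le m_i$ and $R_0+R_{3-i}\le a_{3-i}$. The third follows by adding $R_1+R_2\le m_{12}$ and $R_0+R\le a_1+a_2-c$. It therefore suffices to prove the first assertion.

We may assume the conferencing hypothesis of Lemma 3.2. If $C_{i,3-i}=0$, then (1) and (2) give

$$I(\hat Y_i;U_0,U_1,U_2|Y_{3-i})\le I(\hat Y_i;Y_i|Y_{3-i})=0,$$

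so replacing $\hat Y_i$ by a constant leaves (3) unchanged. On every link with $C_{i,3-i}>0$, an arbitrarily small decrease of $\lambda$ makes (2) strict. This loses nothing, since the bound (9) is continuous in $\lambda$ and the set of achievable rates is closed.

Now choose

$$r_i=h(S_i|S_0,S_{3-i})+a_{3-i}-R,\qquad r_0=h(S)-R-r_1-r_2. \tag{10}$$

By (7) and the chain rule,

$$\begin{aligned}
r_0+r_i-h(S_0,S_i|\mathbf Z_i)&=0,\\
r_i-h(S_i|S_0,\mathbf Z_i)&=b_i+a_{3-i}-c-R,\\
r_i-h(S_i|S_0,S_{3-i},\mathbf Y)&=m_i+a_{3-i}-R,\\
r_1+r_2-h(S_1,S_2|S_0,\mathbf Y)&=m_{12}+a_1+a_2-c-2R,\\
r_0+r_1+r_2-h(S|\mathbf Y)&=m-R.
\end{aligned}$$

The first line uses $r_0+r_i=h(S)-R-r_{3-i}=h(S_0,S_i)-a_i$. The fourth uses $h(S_1|S_0,S_2)+h(S_2|S_0,S_1)=h(S_1,S_2|S_0)-c$. All right-hand sides are nonnegative by (9). Hence (8) holds, and in particular $r_1,r_2\ge0$.

If $r_0<0$, replace $U_0$ by $(U_0,W)$, where $W$ is uniform on a large finite set $\mathcal W$ and independent of everything else. This leaves (2), (3), $r_1$, and $r_2$ unchanged, and raises $r_0$ by $\lambda\log|\mathcal W|$. We may thus assume $r_0\ge0$. Lemma 3.2 shows that $h(S)-r_0-r_1-r_2=R$ is achievable. ■

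The cut-set achievability result of [1] follows at once.

*Corollary 3.1 ([1, Corollary 3.2]):* Fix $p(x)$ and $p(x_1,x_2)$ such that $I_1=I(X;Y_1,Y_2)$ and $I_2=I(X_1,X_2;Y)$ are positive, and let $\lambda^*=I_2/(I_1+I_2)$. If $C_{i,3-i}\ge\lambda^*H(Y_i|Y_{3-i})$ for $i=1,2$, then the cut-set expression $I_1I_2/(I_1+I_2)$ is achievable.

*Proof:* Take $\lambda=\lambda^*$, $U_0=X$, $\hat Y_i=Y_i$, $U=(X_1,X_2)$, and $U_1,U_2$ constant. Then $b_i=c=m_i=m_{12}=0$ and $a_i=m=I_1I_2/(I_1+I_2)$. ■

*Remark 3.2:* Theorem 3.1 does not require $I(X_1;X_2|U)=0$. For example, let the first hop consist of two separate noiseless links. Take $U_1,U_2$ to be independent uniform inputs to these links, and take $U_0,\hat Y_1,\hat Y_2$ constant. After division by $\overline\lambda$, the bound (9) becomes that of Saeedi Bidokhti and Kramer [14, Theorem 1] with link capacities $a_i/\overline\lambda$.

*Remark 3.3:* Our message set need not be a product of a common and two private message sets. The proof neither uses nor re-proves the separate BC and MAC statements for independent messages [1, Lemmas 3.1 and 3.2].

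## IV. Comparison with Existing Proofs

We know of no later proof written specifically for this theorem. The table therefore compares our argument with [1] and with the hop-by-hop proofs that the methods of [6] and [8] provide.

| Task | Proof in [1] | Methods of [6] or [8] | This paper |
|---|---|---|---|
| Correlating $U_1$ and $U_2$ | Mutual covering lemma | Near independence of bin indices, or generalized Poisson matching | Pigeonhole principle |
| Conferencing | Covering, binning, Markov lemma | Near independence and Slepian–Wolf decoding, or Poisson matching | Rejection sampling |
| Decoding at the relays | Packing lemma | Slepian–Wolf decoding, or Poisson matching | The union bound (11) |
| Second hop | Cited MAC theorem | A second code and its analysis | The same bound (11) |
| Reaching the stated rate | Fourier–Motzkin elimination | Rate splitting and elimination | The substitution (10) |

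The main saving is in the first row. Mutual covering and its substitutes show that *almost every* bin contains a suitable tuple of sequences. We need only that *some* bin contains many.

The saving in the last row has a related cause. Codebook rates must be nonnegative, and this produces extra inequalities. For instance, the system in [1, eq. (52)] forces $R_i\le b_i$, which is absent from (4) and is normally removed by rate splitting. In our scheme $r_i$ may exceed $h(S_i|S_0)$, so the single choice (10) covers all cases.

## V. Conclusion

We proved the DF theorem for the finite-alphabet half-duplex diamond relay channel with one-round conferencing. One binning serves both hops, one union bound handles the three decoders, and the pigeonhole principle selects the messages. The argument also covers conditionally correlated relay inputs.

## Appendix A
## Proof of Lemma 3.1

By symmetry, take $i=1$. Let $\mathcal V=\hat{\mathcal Y}_1^k$, $K=\lfloor2^{nC_{12}}\rfloor$, and $\gamma=K/n$.

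**Conferencing function generation:** The relays share i.i.d. triples $(V_t,\theta_t,L_t)$, $t\ge1$, uniform on $\mathcal V\times[0,1]\times[1:K]$ and independent of their observations. Condition on $(\mathbf Y_1,\mathbf Y_2)=(\mathbf y_1,\mathbf y_2)$. Let $P(\cdot)=p_{\hat{\mathbf Y}_1|\mathbf Y_1}(\cdot|\mathbf y_1)$ and $Q(\cdot)=p_{\hat{\mathbf Y}_1|\mathbf Y_2}(\cdot|\mathbf y_2)$.

**Encoding and decoding:** Relay 1 finds the first index $T$ with $\theta_T\le P(V_T)$. It sets $\hat{\mathbf Y}_1=V_T$ and sends $L_T$. Relay 2 outputs $V_t$ for the first $t$ with $L_t=L_T$ and $\theta_t\le\gamma Q(V_t)$. A relay whose search never ends, an event of probability zero, uses a fixed default.

**Error analysis:** A trial has value $v$ and passes the test of relay 1 with probability $P(v)/|\mathcal V|$. Hence $V_T\sim P$ and $\mathbb E\,T=|\mathcal V|$.

If $P(V_T)\le\gamma Q(V_T)$, then trial $T$ passes the test of relay 2, and an error requires an earlier trial to pass it too. The labels $L_t$ are independent of all the pairs $(V_t,\theta_t)$, and the event $\{T\ge t\}$ depends only on the trials before $t$. So the probability that an earlier trial passes is at most

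$$\frac1K\sum_{t\ge1}\Pr\{T>t,\ \theta_t\le\gamma Q(V_t)\}\ \le\ \frac1K\sum_{t\ge1}\Pr\{T\ge t\}\,\frac{\gamma}{|\mathcal V|}\ =\ \frac\gamma K\ =\ \frac1n .$$

Averaging over $(\mathbf Y_1,\mathbf Y_2)$, the error probability is at most

$$\frac1n+\Pr\left\{\frac1n\log\frac{p(\hat{\mathbf Y}_1|\mathbf Y_1)}{p(\hat{\mathbf Y}_1|\mathbf Y_2)}>\frac1n\log\gamma\right\}.$$

By (6), the left side of the inequality converges in probability to $\lambda I(\hat Y_1;Y_1)-\lambda I(\hat Y_1;Y_2)$. The right side converges to $C_{12}$, which is strictly larger. The error probability therefore tends to zero. ■

## Appendix B
## Proof of Lemma 3.2

Fix $\delta>0$ and let $N_j=\lceil2^{n(r_j+\delta)}\rceil$ for $j=0,1,2$.

**Binning:** Give every $s_0$ a label $F_0(s_0)\in[1:N_0]$, and every pair $(s_0,s_i)$ a label $F_i(s_0,s_i)\in[1:N_i]$. All labels are independent and uniform. Write $F(s)$ for the three labels of $s=(s_0,s_1,s_2)$. Draw the shared randomness of Lemma 3.1 independently of the labels, and independently for the two links. A link whose $\hat Y_i$ is constant is not used.

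**Encoding and decoding:** The relays and the destination use a parameter $f=(f_0,f_1,f_2)$, which will be fixed at the end.

- Given $s$, the source applies $x(\cdot)$ letter by letter to $(\mathbf u_0,\mathbf u_1,\mathbf u_2)$ and transmits the result.
- The relays confer as in Lemma 3.1, so that relay $i$ obtains an estimate $\mathbf z_i$ of $\mathbf Z_i$.
- Among the pairs $(s_0',s_i')$ with labels $(f_0,f_i)$, relay $i$ picks one that maximizes $p(s_0',s_i'|\mathbf z_i)$. It transmits the $\mathbf x_i$-component of $s_i'$.
- Among the triples $s'$ with labels $f$, the destination outputs one that maximizes $p(s'|\mathbf y)$.

Ties and undefined cases are resolved by a fixed rule.

**Error analysis:** Let $e(s)$ be the probability, over the channel noise, that the destination fails to output $s$ when the source uses $s$ and $f=F(s)$. We claim that $\mathbb E\,e(S)\to0$, where the mean is over $S$, the labels, and the shared randomness, all independent.

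Consider the ideal experiment in which each relay decodes from the true $\mathbf Z_i$ and the MAC is fed the true $\mathbf X_1,\mathbf X_2$. With the same channel noise, the real and ideal experiments agree until the first wrong decision. So it suffices to show that every decision in the ideal experiment has vanishing error probability. Lemma 3.1 does this for the conferencing decisions. Since its sampling is exact, the sequences in the ideal experiment have exactly the joint law of Section III-B, and they are independent of the functions $F_0,F_1,F_2$.

Each remaining decoder observes some $O$ and seeks $S_D=(S_j)_{j\in D}$, where

$$(O,D)=(\mathbf Z_i,\{0,i\})\qquad\text{or}\qquad(O,D)=(\mathbf Y,\{0,1,2\}).$$

Condition on $(S,O)$. For a candidate $s_D'\ne S_D$, put $J=D$ if $s_0'\ne S_0$, and $J=\{j\in D:s_j'\ne S_j\}$ otherwise. Then $J$ is exactly the set of $j\in D$ for which the argument of $F_j$ differs from the true one. The candidate therefore has the correct labels with probability $1/\prod_{j\in J}N_j$.

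The candidate also agrees with $S$ on $D\setminus J$. If it is at least as likely as $S_D$ given $O$, then

$$p(s_J'|S_{D\setminus J},O)\ \ge\ p(S_J|S_{D\setminus J},O).$$

Since probabilities sum to one, at most $1/p(S_J|S_{D\setminus J},O)$ candidates with a given $J$ satisfy this. By the union bound, the decoder errs with probability at most

$$\sum_J\mathbb E\min\left\{1,\ \frac{1}{p(S_J|S_{D\setminus J},O)\prod_{j\in J}N_j}\right\}, \tag{11}$$

where $J$ ranges over $D$ and the nonempty subsets of $D\setminus\{0\}$.

For the three decoders, the inequalities $\sum_{j\in J}r_j\ge h(S_J|S_{D\setminus J},O)$ are precisely (8). Together with (6) and $\delta>0$, they show that each fraction in (11) tends to zero in probability. Hence (11) tends to zero, which proves the claim.

**Message selection:** Fix a realization of the labels and the shared randomness for which $\sum_sp(s)e(s)\le\epsilon_n$, where $0<\epsilon_n\to0$. Call $s$ *good* if

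$$e(s)\le4\epsilon_n\qquad\text{and}\qquad p(s)\le2^{-n(h(S)-\delta)}.$$

By Markov's inequality and (6), $S$ is good with probability at least $1/2$ for large $n$. There are thus at least $\frac12\,2^{n(h(S)-\delta)}$ good triples.

Since $r_j\ge0$, the map $F$ takes at most $N_0N_1N_2\le8\cdot2^{n(r_0+r_1+r_2+3\delta)}$ values. By the pigeonhole principle, some value $f$ is shared by at least

$$\tfrac1{16}\,2^{n(h(S)-r_0-r_1-r_2-4\delta)}$$

good triples. Take these triples as the message set $\mathcal M$, and build this $f$ into the relays and the destination. An output outside $\mathcal M$ is replaced by a fixed message.

This is a deterministic code as defined in Section II. Every $s\in\mathcal M$ has $F(s)=f$, so its error probability is at most $e(s)\le4\epsilon_n$. Since $\delta$ is arbitrary, the lemma follows. ■

## References

[1] C. Huang, J. Jiang, and S. Cui, "On the achievable rates of the diamond relay channel with conferencing links," arXiv:1101.1515, 2011.

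[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[3] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[4] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, no. 7, 1973.

[5] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[6] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[7] J. Muramatsu, "Channel codes for relayless networks with general message access structure," arXiv:2206.00792, 2022.

[8] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

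[9] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[10] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[11] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[12] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[13] W. Kang, N. Liu, and W. Chong, "The Gaussian multiple access diamond channel," arXiv:1104.3300, 2011.

[14] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," arXiv:1510.00994, 2015; see also arXiv:1401.6135.

[15] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode-forward for relay networks," arXiv:1510.00832, 2015.

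[16] M. Braverman and A. Rao, "Information equals amortized communication," arXiv:1106.3595, 2011.
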